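# Play the Tape Backwards: Reversed Loopless SVRG and Katyusha Make Gradients Small at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The loopless methods `L-SVRG` and `L-Katyusha` of Kovalev, Horváth and Richtárik are driven by an i.i.d. tape of indices and coin flips. Such a tape has the same law when read backwards, so we ask what the two methods become when they are run backwards. We prove an exact pathwise duality on quadratics. Under it, `L-SVRG` becomes `PAGE`, up to a one-step delay, and `L-Katyusha` becomes a method that *adds* the full gradient to its search direction where `PAGE` would overwrite it.

We then show that the reversed methods are optimal for making gradients small. Consider an average of $n$ functions, each $L$-smooth and $\tau$-weakly convex, with initial gap $\Delta$. After a new warm start that uses one full gradient, the reversed methods find an $\epsilon$-stationary point with
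$$\mathcal O\Big(n+\frac{\sqrt{nL\Delta}}{\epsilon}+\frac{\sqrt{nL\tau}\,\Delta}{\epsilon^2}\Big)$$
gradient evaluations. For every $\tau\in[0,L]$, this is optimal among linear-span methods up to an absolute constant. For convex sums it removes all logarithmic factors from the known bounds. For $\tau\ge L/n$ we prove the last term necessary for all randomized algorithms, which closes a polynomial gap left open by Zhou and Gu.

## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$
A *call* returns the value and gradient of one $f_i$ at one point.

**Loopless methods.** `SVRG` [10] and `Katyusha` [1] use the estimator
$$g^k=\nabla f_i(x^k)-\nabla f_i(w^k)+\nabla f(w^k)$$
and move the reference point $w^k$ at the end of an inner loop. Kovalev, Horváth and Richtárik [13] (see also [9]) let a coin with bias $p$ decide when $w^k$ moves. Their methods, `L-SVRG` and `L-Katyusha`, retain the original rates and have shorter proofs.

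The coin also creates a symmetry. Every iteration now applies the same rule to fresh i.i.d. randomness, so the law of the tape is invariant under time reversal. *What do the two methods become when they are run backwards, and what are the reversed methods good for?*

The first question has a precise meaning on quadratics. There each iteration is a linear map, and we can transpose these maps and apply them in the opposite order. For deterministic methods this operation is the H-duality of Kim, Ozdaglar, Park and Ryu [12]. It turns methods that reduce function values into methods that reduce gradients, such as `OGM-G` [11]. This points to the following task.

**Small gradients of smooth, weakly convex sums.** We make two assumptions.

**Assumption 1.1 ($L$-smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^{\inf}:=\inf f>-\infty$.

**Assumption 1.2 ($\tau$-weak convexity).** Each $f_i+\frac\tau2\|\cdot\|^2$ is convex, where $0\le\tau\le L$.

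The case $\tau=0$ is the convex case, and $\tau=L$ adds nothing to smoothness. Starting from a point where $f-f^{\inf}\le\Delta$, we want $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The table lists the leading terms, for small $\epsilon$, of the best bounds we know.

| Regime | Previous upper bound | Previous lower bound | This paper |
|---|---|---|---|
| $\tau=0$ | $\frac{\sqrt{nL\Delta}}{\epsilon}\log\frac{L\Delta}{\epsilon^2}$ [3, 26] | $\frac{\sqrt{nL\Delta}}{\epsilon}$ (see [26]) | $\frac{\sqrt{nL\Delta}}{\epsilon}$ |
| $0<\tau\le \frac Ln$ | $\sqrt{nL\tau}\,\frac{\Delta}{\epsilon^2}$ up to logarithms [15] | $\sqrt{nL\tau}\,\frac{\Delta}{\epsilon^2}$ [23] | $\sqrt{nL\tau}\,\frac{\Delta}{\epsilon^2}$ |
| $\frac Ln<\tau\le L$ | $\min\{(n^2L\tau^2)^{1/3},\sqrt nL\}\frac{\Delta}{\epsilon^2}$ [2, 8, 17] | $\max\{L,\sqrt n\,\tau\}\frac{\Delta}{\epsilon^2}$ [19, 23] | $\sqrt{nL\tau}\,\frac{\Delta}{\epsilon^2}$ |

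For $n=1$, bounds without logarithms are known [11, 14]. For convex finite sums, Zhou, Tian, So and Cheng [26] point out that the near-optimal methods rely on regularization, and that no stochastic method was known to reach the optimal rate directly. Zhou and Gu [23] left the third regime open. Peng, Tang and Jia [19] recently settled its endpoint $\tau=L$.

The analysis closest to ours is that of Condat and Richtárik [6]. They show that `PAGE` tolerates stepsizes of order $1/(L+\sqrt{nL\tau})$. Their initial Lyapunov value grows with the stepsize, however, so their complexity in terms of $\Delta$ is $\mathcal O(n+\sqrt nL\Delta/\epsilon^2)$ for every $\tau$.

## 2 Contributions

**Two reversed methods.** We define the reverse of every method in a class that contains `L-SVRG` and `L-Katyusha`. On quadratics, a method and its reverse are adjoint on every tape (Theorem 3.1). Reversal turns the `SVRG` estimator into the recursive estimator of `SARAH` [18]. We call the two reversed methods `R-SVRG` and `R-Katyusha`.

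**The complexity of making the gradient small.** Following [23], call a randomized method *linear-span* if it starts at $0$ and its queries and output lie in the span of the gradients it has seen. Our main result is the following.

**Theorem 2.1.** Let $0\le\tau\le L$ and $0<\epsilon^2<L\Delta$. Under Assumptions 1.1 and 1.2, in unrestricted dimension, the minimax number of calls that a linear-span method needs to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ is
$$\Theta\Big(n+\frac{\sqrt{nL\Delta}}{\epsilon}+\frac{\sqrt{nL\tau}\,\Delta}{\epsilon^2}\Big). \tag{2}$$
The upper bound is attained, even for the goal $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, by Algorithm 2 followed by Algorithm 1.

**A single-iteration analysis.** `R-Katyusha` is a variance-reduced counterpart of `OGM-G`, and its guarantee holds at the last iterate. The usual proofs for `OGM-G` compare each iterate with the final one, which in our setting depends on future randomness. We maximize over the comparison point instead. This gives an adapted Lyapunov function that also accommodates weak convexity.

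**A warm start with one full gradient.** The analysis requires a moderately small initial gradient. We obtain one with $\mathcal O(n)$ calls (Theorem 5.2). In particular, (2) has no counterpart of the $n\log\log n$ term in the best bounds for function values [20].

**A new lower bound.** For $L/n\le\tau\le L$ we prove that the last term of (2) is necessary for arbitrary randomized algorithms (Theorem 6.4). In this range the upper bound in the table improves by a factor of up to $n^{1/8}$, and the lower bound by a factor of up to $n^{1/4}$.

**Scope.** The remaining lower bounds in (2) are established here only for linear-span methods. The warm start, unlike the main method, has loops. We have not optimized constants, and we report no experiments.

**Notation.** We write $\mathbb E_k$ for expectation conditional on the first $k$ iterations and $\mathbb E$ for total expectation. Indices are uniform on $[n]=\{1,\dots,n\}$. All indices and coins are independent. Constants hidden in $\mathcal O,\Omega,\Theta$ are absolute.

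## 3 Reversing a Loopless Method

**The construction.** A *forward method* keeps a reference point $w$ and a matrix $D\in\mathbb R^{d\times r}$ of offsets from $w$. A step is specified by an index $i$ and coefficients $\mathbf a,\mathbf b,\mathbf c\in\mathbb R^r$ and $P\in\mathbb R^{r\times r}$, which may depend on the coin:
$$g=\nabla f_i(w+D\mathbf a)-\nabla f_i(w)+\nabla f(w),\qquad D^+=DP-g\mathbf b^\top,\qquad w^+=w+D\mathbf c. \tag{3}$$
`L-SVRG` has this form with $D=x-w$. So does `L-Katyusha`, with $D=(z-w,\;y-w)$ in the notation of [13]. In both, $\mathbf c=0$ on tails.

The *reversed step* acts on a point $x$ and a matrix $V\in\mathbb R^{d\times r}$:
$$x^+=x-V\mathbf b,\qquad V^+=VP^\top+\big(\nabla f_i(x^+)-\nabla f_i(x)\big)\mathbf a^\top+\nabla f(x)\,\mathbf c^\top. \tag{4}$$
It is defined for any smooth $f_i$. Like (3), it needs a new full gradient only when $\mathbf c\neq0$.

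**Theorem 3.1.** Let the $f_i$ be quadratic with Hessians $A_i$, let $A=\frac1n\sum_iA_i\succ0$, and let $x^*$ minimize $f$. Fix any list of $K$ steps. Run (3) through the list from $(w^0,0)$, and run (4) through it in the opposite order from $(x^0,0)$. Then
$$\langle w^K-x^*,A(x^0-x^*)\rangle=\langle w^0-x^*,A(x^K-x^*)\rangle .$$
Consequently,
$$\sup_{x^0\ne x^*}\frac{\|\nabla f(x^K)\|^2}{f(x^0)-f(x^*)}=4\sup_{w^0\ne x^*}\frac{f(w^K)-f(x^*)}{\|w^0-x^*\|^2}.$$

*Proof.* Take $x^*=0$. In one step we have $g=A_iD\mathbf a+Aw$, so
$$\begin{aligned}\langle w^+,Ax\rangle+\langle D^+,V\rangle&=\langle w,A(x-V\mathbf b)\rangle+\langle D,\;VP^\top-A_iV\mathbf b\mathbf a^\top+Ax\mathbf c^\top\rangle\\&=\langle w,Ax^+\rangle+\langle D,V^+\rangle .\end{aligned}$$
Applying this identity $K$ times proves the first claim. Write $w^K=Fw^0$ and $x^K=Bx^0$, so that $F^\top A=AB$. The two suprema are $2\|ABA^{-1/2}\|^2=2\|F^\top A^{1/2}\|^2$ and $\frac12\|A^{1/2}F\|^2$. ∎

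**Discussion.** On each tape, the reversed method converts function gap into gradient norm exactly as well as the forward method converts distance into function gap. The suprema are taken after the tape is fixed, so the theorem does not transfer bounds in expectation. It also says nothing beyond quadratics. We use it to find the algorithm, which we then analyze directly.

## 4 Reversed Katyusha (`R-Katyusha`)

**The algorithm.** We reverse a two-sequence form of `L-Katyusha`; similar forms appear in [25, 26]. In the notation of [13], take $\theta_1=\theta$, $\theta_2=1-\theta$ and $\sigma=0$, and treat $\gamma=\theta\eta/L$ as a free stepsize. On heads, move the reference point to $x^k$, which equals $y^k$ unless the previous flip was also heads.

With $D=x-w$ and coin $\xi\in\{0,1\}$, this is (3) with
$$(\mathbf a,\mathbf b,\mathbf c,P)=(1,\ \gamma,\ \xi,\ 1-\xi\theta).$$
For $\theta=1$ it is exactly `L-SVRG`. Its reverse is Algorithm 1. The initialization there is the reverse of a final forward step $w\leftarrow x$.

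> **Algorithm 1: Reversed Katyusha (`R-Katyusha`)**
>
> **Parameters:** stepsize $\gamma>0$, probability $p\in(0,1]$, damping $\theta_k\in(0,1]$
>
> **Initialization:** $x^0\in\mathbb R^d$, $v^0=\nabla f(x^0)$
>
> **for** $k=0,1,2,\dots$ sample $i\in[n]$ and set
> $$x^{k+1}=x^k-\gamma v^k$$
> $$v^{k+1}=\nabla f_i(x^{k+1})-\nabla f_i(x^k)+\begin{cases}(1-\theta_k)v^k+\nabla f(x^k)&\text{with probability }p\\ v^k&\text{with probability }1-p\end{cases}$$

The case $\theta_k\equiv1$ is `R-SVRG`. It is `PAGE` [16, 17] with the full gradient taken one step earlier. When $\theta_k$ is small, the full gradients accumulate in $v^k$ and act as momentum.

**Convergence theory.** Throughout we take
$$p=\frac1{24n},\qquad \gamma=\frac{1}{24\max\{L,\sqrt{nL\tau}\}},\qquad \lambda:=\frac\gamma p,\qquad b:=2\gamma L.$$
These satisfy
$$p\le\gamma L\le\tfrac1{16},\qquad 3\gamma L\lambda\tau\le\tfrac18. \tag{5}$$
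Let $q^k=v^k-\nabla f(x^k)$. Our first Lyapunov function is the *energy*
$$\mathcal E^k=f(x^k)-f^{\inf}+\mathcal K^k,\qquad \mathcal K^k=\frac\lambda2\Big((1-b)\|q^k\|^2+b\|v^k\|^2\Big).$$
Using $\|v^k\|^2$ to pay for the sampling noise is an idea from [6, 18]. Since $q^0=0$,
$$\mathcal E^0=f(x^0)-f^{\inf}+\frac{\|\nabla f(x^0)\|^2}{24\max\{L/n,\tau\}}. \tag{6}$$
The first lemma bounds the change in energy, leaving room for the variance of $q^{k+1}$.

**Lemma 4.1.** With $e=q^{k+1}-\mathbb E_kq^{k+1}$, we have
$$\mathbb E_k\Big[\mathcal E^{k+1}+\tfrac{\lambda}{16}\|e\|^2\Big]\le\mathcal E^k-\tfrac\gamma8\|\nabla f(x^k)\|^2-\gamma\Big(\theta_k-\tfrac78\theta_k^2-3\gamma L\lambda\tau\Big)\|v^k\|^2 .$$

Acceleration comes from a second Lyapunov function. For positive numbers $\alpha_k\ge\sqrt{2\lambda\tau}$, define the *local gap*
$$\Gamma^k=\mathcal K^k+\max_{u\in\mathbb R^d}\Big\{f(x^k)-f(u)-\alpha_k\langle q^k,x^k-u\rangle-\frac{17\alpha_k^2}{4\lambda}\|x^k-u\|^2\Big\}.$$
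With $u$ fixed at the final iterate, this resembles the energy of the `OGM-G` differential equation [21]. Maximizing over $u$ produces a Moreau envelope, a standard tool for weakly convex problems [7]. The local gap controls the gradient.

**Lemma 4.2.** We have $\Gamma^k\ge\frac{\lambda b(1-b)}2\|\nabla f(x^k)\|^2$ and $\Gamma^0\le\mathcal E^0$.

The next lemma is the core of the analysis. The local gap contracts up to an error term when the damping is constant. It contracts with no error term when the damping grows at the right speed.

**Lemma 4.3.** Let $\alpha:=\alpha_{k+1}\le\frac1{100}$ and $\theta_k=10\alpha$.

1. If $\alpha_k=\alpha$, then $\mathbb E_k\Gamma^{k+1}\le(1-p\alpha)\Gamma^k+24\gamma\alpha\|v^k\|^2$.
2. If $\alpha_k=\alpha-p\big(\frac12\alpha^2+27\alpha^3+\frac18\lambda\tau\big)$, then $\mathbb E_k\Gamma^{k+1}\le(1-p\alpha)\Gamma^k$.

Part 2 dictates a schedule, which is computed from the end. Fix a budget $N\ge1$ and suppose $2\lambda\tau\le10^{-4}$. Set
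$$\beta_0=\tfrac1{100},\qquad\beta_{m+1}=\beta_m-p\big(\tfrac12\beta_m^2+27\beta_m^3+\tfrac18\lambda\tau\big).$$
Let $M$ be the largest $m\le N$ such that $\beta_0,\dots,\beta_m\ge\sqrt{2\lambda\tau}$.

**Lemma 4.4.** We have $0<\beta_M\le\max\{\frac2{pN},2\sqrt{\lambda\tau}\}$ and $\prod_{m<M}(1-p\beta_m)\le8\,(100\beta_M)^2$.

These lemmas give the convergence theorem.

**Theorem 4.5.** Draw $J$ uniformly from $\{0,\dots,N-1\}$, independently of the tape.

- If $2n\tau/L>10^{-4}$, let $K=J$ and $\theta_k\equiv1$.
- Otherwise, let $K=J+M$, $\alpha_k=\beta_{\min\{M,K-k\}}$ and $\theta_k=10\alpha_{k+1}$.

Then $K<2N$ and
$$\mathbb E\|\nabla f(x^K)\|^2=\mathcal O\Big(\frac{nL}{N^2}+\frac{\sqrt{nL\tau}}{N}\Big)\,\mathcal E^0 .$$
If $\tau=0$, the same bound holds with $J=0$.

*Proof.* In the first case, Lemma 4.1 and (5) give $\mathbb E_k\mathcal E^{k+1}\le\mathcal E^k-\frac\gamma8\|\nabla f(x^k)\|^2$. Hence $\mathbb E\|\nabla f(x^J)\|^2\le8\mathcal E^0/(\gamma N)$, and in this case $1/\gamma=\mathcal O(\sqrt{nL\tau})$.

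In the second case, $\lambda=n/L$ and $b=\frac1{12}$. The first $J$ iterations agree with a run that keeps $\alpha_k=\beta_M$ forever. For that run, Lemma 4.1 gives $\mathbb E_k\mathcal E^{k+1}\le\mathcal E^k-8\gamma\beta_M\|v^k\|^2$. Together with Lemma 4.3(1), this yields
$$\mathbb E_k[\Gamma^{k+1}+3\mathcal E^{k+1}]\le\Gamma^k+3\mathcal E^k-p\beta_M\Gamma^k .$$
Summing over $k<N$ and using Lemma 4.2, we get $\mathbb E\Gamma^J\le4\mathcal E^0/(p\beta_MN)$.

The last $M$ iterations fall under Lemma 4.3(2). By Lemma 4.4, $\mathbb E\Gamma^K=\mathcal O(\beta_M^2)\,\mathbb E\Gamma^J$. Lemma 4.2 now gives
$$\mathbb E\|\nabla f(x^K)\|^2=\mathcal O\Big(\frac{\beta_M}{\gamma N}\Big)\mathcal E^0,$$
and the bound on $\beta_M$ proves the claim.

If $\tau=0$ and $J=0$, use $\Gamma^0\le\mathcal E^0$ instead. This gives $\mathcal O(\beta_M^2/\lambda)\mathcal E^0=\mathcal O(nL/N^2)\mathcal E^0$. ∎

**Discussion.** For convex problems the damping is of order $1/(1+p(K-k))$. This is the mirror image of the usual schedule $\theta_k\asymp1/(1+pk)$ of forward accelerated methods. The parameters depend on $n,L,\tau$ and the budget, but not on $\Delta$, and $f$ need not have a minimizer.

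One obstacle remains: by (6), $\mathcal E^0$ can be of order $n\Delta$. The next section removes it.

## 5 A Warm Start with One Full Gradient

**The algorithm.** We use recursive regularization [3, 14], with one `SVRG` epoch per stage. A full gradient at every stage would cost up to $n\log n$ calls. We compute one only at the start and then update it by sampled differences, as in nested variance reduction [24].

The sampling errors are never corrected. Each one becomes a linear term in the next objective, so the estimate is the *exact* gradient of that objective at the new reference point. This lets the batch sizes shrink geometrically.

> **Algorithm 2: Warm start**
>
> **Initialization:** $w_0\in\mathbb R^d$, $g_0=\nabla f(w_0)$, $\mu_s=2^s(2\tau+L/n)$, $S=\min\{s\ge0:\mu_s\ge L\}$
>
> **for** $s=0,\dots,S-1$, with $L_s=L+\mu_s$ and $m_s=\lceil4400L_s/\mu_s\rceil$:
>
> 1. Define $\hat g_s(x,i)=\nabla f_i(x)-\nabla f_i(w_s)+\mu_s(x-w_s)+g_s$.
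> 2. Starting from $w_s$, iterate $x\leftarrow x-\frac1{66L_s}\hat g_s(x,i)$ with fresh indices. Stop after a number of steps uniform on $\{0,\dots,m_s-1\}$ and call the result $w_{s+1}$.
> 3. Let $g_{s+1}$ be the average of $\hat g_s(w_{s+1},i)$ over $m_s$ fresh indices.
>
> **Output:** $w_S$

**Convergence theory.** Let $F_0=f+\frac{\mu_0}2\|\cdot-w_0\|^2$, and define
$$e_s=g_{s+1}-\nabla F_s(w_{s+1}),\qquad F_{s+1}(x)=F_s(x)+\langle e_s,x-w_{s+1}\rangle+\frac{\mu_s}2\|x-w_{s+1}\|^2 .$$
The gaps $\Delta_s=F_s(w_s)-\min F_s$ decay faster than the regularization grows.

**Lemma 5.1.** If $f(w_0)-f^{\inf}\le\Delta$, then $g_s=\nabla F_s(w_s)$ and
$$\mathbb E\Delta_s\le8^{-s}\Delta,\qquad\mathbb E\|e_s\|^2\le4^{-s}\mu_0\Delta,\qquad\mathbb E\|w_{s+1}-w_s\|^2\le9\cdot16^{-s}\Delta/\mu_0 .$$

**Theorem 5.2.** Algorithm 2 makes $\mathcal O(n)$ calls. Its output satisfies
$$\mathbb E\|\nabla f(w_S)\|^2\le64\Big(2\tau+\frac Ln\Big)\Delta,\qquad\mathbb Ef(w_S)-f^{\inf}\le37\Delta .$$

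*Proof.* The cost is $n+\sum_{s<S}\mathcal O(L/\mu_s)=\mathcal O(n)$. Unrolling the definition of $e_s$ gives
$$\nabla f(w_S)=g_S-\sum_{s<S}\big(\mu_s(w_{s+1}-w_s)+e_s\big).$$
Smoothness of $F_S$ gives $\|g_S\|^2\le2(L+\mu_S)\Delta_S\le4\mu_S\Delta_S$. By Lemma 5.1 and Minkowski's inequality,
$$\big(\mathbb E\|\nabla f(w_S)\|^2\big)^{1/2}\le\sum_{s\le S}4\cdot2^{-s}\sqrt{\mu_0\Delta}\le8\sqrt{\mu_0\Delta},\qquad\big(\mathbb E\|w_S-w_0\|^2\big)^{1/2}\le4\sqrt{\Delta/\mu_0}.$$
By weak convexity,
$$f(w_S)\le f(w_0)+\langle\nabla f(w_S),w_S-w_0\rangle+\tfrac\tau2\|w_S-w_0\|^2 .$$
Cauchy–Schwarz and $\mu_0\ge2\tau$ bound the expected gap by $(1+32+4)\Delta$. ∎

*Proof of the upper bound in Theorem 2.1.* Run Algorithm 1 from $x^0=w_S$. By (6) and Theorem 5.2, $\mathbb E\mathcal E^0\le45\Delta$. Theorem 4.5 then gives $\mathbb E\|\nabla f(x^K)\|^2\le\epsilon^2/2$ for some $N$ of order (2).

To make the cost deterministic, draw the $2N$ coins in advance and condition on at most $4pN$ heads. This event has probability at least $\frac12$, so conditioning at most doubles the error. The number of calls is then always $\mathcal O(n+N)$. ∎

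**Discussion.** Suppose that $\tau=0$ and the starting point is within distance $R$ of a minimizer. The method of [20] reaches expected gap $\delta$ with $\mathcal O(n\log\log n+\sqrt{nLR^2/\delta})$ calls. Running it first with $\delta=\epsilon R$ gives an $\epsilon$-stationary point in $\mathcal O(n\log\log n+\sqrt{nLR/\epsilon})$ calls. This improves the bound $\mathcal O\big((n+\sqrt{nLR/\epsilon})\log\frac{LR}\epsilon\big)$ recorded in [26].

## 6 Lower Bounds

**The construction.** We build a chain of $T$ levels, each hiding $n$ directions. A call to the $i$-th function reveals only the $i$-th direction of each open level. The next level opens once more than a quarter of these directions are known.

Hidden random directions, soft projection and smooth gates come from [22], [5] and [4], respectively. The feature we need here is that each component places its large curvature on its own block of variables. There it can be made positive by a quadratic whose average over $i$ is zero.

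Fix smooth nondecreasing functions $\chi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to[0,4]$ with the following properties:

- $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$;
- $\phi(z)=2+z$ on $[-1,1]$, and $\phi'$ has compact support.

Then $\psi(z):=\phi(z)-z$ is constant on $[-1,1]$.

The variable is $y=(y_{t,j})_{t\in[T],\,j\in[n]}$, with blocks $y_{t,j}\in\mathbb R^m$. For unit vectors $u_{t,j}\in\mathbb R^m$ and $R\ge1$, put
$$\pi(a)=\frac{a}{\sqrt{1+\|a\|^2/R^2}},\qquad z_{t,j}=\langle u_{t,j},\pi(y_{t,j})\rangle,\qquad G_1=1,\quad G_{t+1}=\chi\Big(\frac1n\sum_j\chi(z_{t,j})\Big).$$
With a constant $C_1$ chosen below, define
$$h_i(y)=\frac{\|y\|^2}{4n}-\sum_{t=1}^TG_t\Big(z_{t,i}+\frac1n\sum_j\psi(z_{t,j})\Big)+\frac{C_1}{2R}\Big(\sum_{t=1}^T\|y_{t,i}\|^2-\frac{\|y\|^2}n\Big).$$
Their average is
$$h(y)=\frac{\|y\|^2}{4n}-\frac1n\sum_{t,j}G_t\,\phi(z_{t,j}),\qquad\text{so}\qquad h(0)-\inf h\le4T. \tag{7}$$

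**Complexity theory.** The first lemma shows that $R$ trades negative curvature against positive curvature.

**Lemma 6.1.** There is an absolute constant $C_1\ge1$ such that, for all $R\ge1$,
$$-\frac{2C_1R}{n}I\preceq\nabla^2h_i\preceq\Big(\frac{2C_1}R+\frac{2C_1R}n\Big)I .$$

The next two lemmas show that the gradient is large until the chain is finished, and that finishing it is slow.

**Lemma 6.2.** There is an absolute constant $R_0\ge1$ such that, if $R\ge R_0$ and $G_{T+1}(y)<1$, then $\|\nabla h(y)\|\ge\frac1{4\sqrt n}$.

**Lemma 6.3.** Let $m$ be large enough in terms of $n,T,R$, and let the $u_{t,j}$ be independent and uniform on the sphere. For any randomized algorithm making at most $nT/4$ calls, the output $\hat y$ satisfies $G_{T+1}(\hat y)=0$ with probability at least $\frac12$.

**Theorem 6.4.** There is an absolute constant $c>0$ with the following property. Let $L/n\le\tau\le L$ and $\epsilon^2\le c\Delta\sqrt{L\tau/n}$. For every randomized algorithm making at most $c\sqrt{nL\tau}\,\Delta/\epsilon^2$ calls, there is a problem satisfying Assumptions 1.1 and 1.2, with $f(0)-f^{\inf}\le\Delta$, on which $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.

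*Proof.* Set $R=R_0\sqrt{n\tau/L}\ge R_0$, $C_2=4C_1R_0$ and $\ell=9C_2\epsilon/\sqrt{L\tau}$. Define
$$f_i(x)=\frac{\sqrt{nL\tau}}{C_2}\,\ell^2\,h_i(x/\ell),\qquad T=\Big\lfloor\frac{\Delta\sqrt{L\tau/n}}{324\,C_2\,\epsilon^2}\Big\rfloor .$$
Lemma 6.1 gives $-\tau I\preceq\nabla^2f_i\preceq LI$, and (7) gives $f(0)-f^{\inf}\le\Delta$.

With $c=1/(8\cdot324\,C_2)$, we have $T\ge1$ and the algorithm makes at most $nT/4$ calls. By Lemmas 6.2 and 6.3, some fixed choice of the $u_{t,j}$ yields
$$\mathbb E\|\nabla f(\hat x)\|\ge\frac{\sqrt{nL\tau}\,\ell}{C_2}\cdot\frac1{8\sqrt n}=\frac98\epsilon .\qquad∎$$

The first two terms of (2) follow from standard quadratic examples (cf. [5, 23, 26]). We include the proof in the supplement for completeness.

**Lemma 6.5.** If $\epsilon^2<L\Delta$, linear-span methods need $\Omega(n+\sqrt{nL\Delta}/\epsilon)$ calls, already for $\tau=0$.

*Proof of the lower bound in Theorem 2.1.* By Lemma 6.5, only the third term remains.

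If $\tau\ge L/n$, then either Theorem 6.4 applies or the third term is at most $n/c$.

If $\tau<L/n$, we use [23, Theorem 4.7]. It states that, for $\epsilon^2\le10^{-3}\Delta\min\{L/n,\tau\}$, linear-span methods need $\Omega(\min\{\sqrt{nL\tau},L\}\Delta/\epsilon^2)$ calls on our class. If this condition on $\epsilon$ fails, the third term of (2) is at most $\sqrt{1000}$ times the second. ∎

**Discussion.** The reversed methods divide the work much as the forward ones do. For $\mu$-strongly convex problems, `L-Katyusha` improves on `L-SVRG` when $\mu\ll L/n$. For small gradients, warm-started `R-SVRG` is already optimal when $\tau\gtrsim L/n$, and `R-Katyusha` covers $\tau\lesssim L/n$.

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. ICML, 2017.

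[3] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Math. Program., 2020 and 2021.

[6] L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.

[7] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.

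[10] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[11] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.

[12] J. Kim, A. Ozdaglar, C. Park, E. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. NeurIPS, 2023.

[13] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020. arXiv:1901.08689.

[14] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[15] G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. SIAM J. Optim., 2019.

[16] B. Li, M. Ma, G. Giannakis. On the convergence of SARAH and beyond. AISTATS, 2020.

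[17] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[18] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[19] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[20] C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.

[21] J. Suh, G. Roh, E. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. ICML, 2022.

[22] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[23] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019. arXiv:1901.11224.

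[24] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[25] K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. ICML, 2018.

[26] K. Zhou, L. Tian, A. M.-C. So, J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. AISTATS, 2022. arXiv:2105.12062.

---

# Supplementary Material

## A Auxiliary Lemmas

**Lemma A.1** ([6, Lemma 2.1]). Under Assumptions 1.1 and 1.2,
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le(L-\tau)\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle+L\tau\|x-y\|^2 .$$

**Lemma A.2** ([10, Theorem 1 and its proof]). Let $F=\frac1n\sum_iF^{(i)}$ be $\mu$-strongly convex with minimizer $x^*$. Let each $F^{(i)}$ be convex and $\bar L$-smooth. Then
$$\frac1n\sum_i\|\nabla F^{(i)}(x)-\nabla F^{(i)}(x^*)\|^2\le2\bar L\,(F(x)-F(x^*)).$$
Moreover, run `SVRG` from $w$, with reference point $w$ and stepsize $\eta<\frac1{2\bar L}$, for a number of steps uniform on $\{0,\dots,m-1\}$. The result $w^+$ satisfies
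$$\mathbb EF(w^+)-F(x^*)\le\Big(\frac1{\mu\eta(1-2\bar L\eta)m}+\frac{2\bar L\eta}{1-2\bar L\eta}\Big)(F(w)-F(x^*)).$$

## B Proofs for Algorithm 1 (`R-Katyusha`)

Multiplying every $f_i$ by $\lambda$ and dividing $\gamma$ by $\lambda$ leaves $x^k$, $\gamma L$ and $\lambda\tau$ unchanged. It multiplies $v^k,q^k,\mathcal E^k$ and $\Gamma^k$ by the original $\lambda$. In B.1 and B.3 we may therefore assume $\lambda=1$. Then $\gamma=p$, and (5) gives $L\ge1$, $p\le\frac1{16}$ and $b=2pL\le\frac18$.

We drop the index $k$ and write
$$g=\nabla f(x),\qquad r=g-\theta v,\qquad a=1-b\ge\tfrac78 .$$
Let $\delta_i=\nabla f_i(x^+)-\nabla f_i(x)$, let $\delta=\mathbb E_k\delta_i$, and let $\xi$ be the coin. The iteration reads
$$x^+=x-pv,\qquad v^+=v+\delta_i+\xi r,\qquad q^+=q+(\delta_i-\delta)+\xi r. \tag{8}$$

### B.1 Proof of Lemma 4.1

Let $s=\mathbb E_k\|\delta_i\|^2$ and $H=-p\langle\delta,v\rangle+\tau p^2\|v\|^2$. Weak convexity gives $H\ge0$ and
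$$f(x^+)-f(x)\le\langle g+\delta,-pv\rangle+\tfrac\tau2p^2\|v\|^2\le-p\langle g,v\rangle+H. \tag{9}$$
Lemma A.1 gives $s\le LH+\tau^2p^2\|v\|^2$. We also have $b\langle v,\delta\rangle=-2LH+2L\tau p^2\|v\|^2$. Since $L\ge1$ and $\tau\le L$,
$$H+s+b\langle v,\delta\rangle\le3L\tau p^2\|v\|^2. \tag{10}$$
By (8) and independence, $\mathbb E_k\|e\|^2\le s+p\|r\|^2$, and
$$\begin{aligned}\mathbb E_k\|q^+\|^2&=\|q\|^2+s-\|\delta\|^2+2p\langle q,r\rangle+p\|r\|^2,\\ \mathbb E_k\|v^+\|^2&=\|v\|^2+s+2\langle v,\delta\rangle+2p\langle v+\delta,r\rangle+p\|r\|^2 .\end{aligned}$$
Since $aq+bv=v-ag$, it follows that
$$\mathbb E_k\mathcal K^+-\mathcal K=\tfrac s2+b\langle v,\delta\rangle+\Big(bp\langle\delta,r\rangle-\tfrac a2\|\delta\|^2\Big)+p\langle v-ag,r\rangle+\tfrac p2\|r\|^2 .$$
The bracket is at most $\frac{b^2p^2}{2a}\|r\|^2\le\frac p{32}\|r\|^2$. Add (9) and $\frac1{16}\mathbb E_k\|e\|^2$, then use (10) and $\langle v,r-g\rangle=-\theta\|v\|^2$:
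$$\frac1p\Big(\mathbb E_k\big[\mathcal E^++\tfrac1{16}\|e\|^2\big]-\mathcal E\Big)\le(3pL\tau-\theta)\|v\|^2-a\langle g,r\rangle+\tfrac{19}{32}\|r\|^2 .$$
Finally, $-2\langle g,r\rangle=\theta^2\|v\|^2-\|g\|^2-\|r\|^2$ and $\|r\|^2\le2\|g\|^2+2\theta^2\|v\|^2$. Hence
$$-a\langle g,r\rangle+\tfrac{19}{32}\|r\|^2\le\tfrac12\theta^2\|v\|^2-\tfrac7{16}\|g\|^2+\tfrac5{32}\|r\|^2\le\tfrac78\theta^2\|v\|^2-\tfrac18\|g\|^2 .\qquad∎$$

### B.2 Proof of Lemma 4.2

Taking $u=x^k$ gives $\Gamma^k\ge\mathcal K^k$. By Cauchy–Schwarz,
$$\|\nabla f(x^k)\|^2=\|v^k-q^k\|^2\le\Big(\frac1b+\frac1{1-b}\Big)\frac{2\mathcal K^k}\lambda .$$
The second claim follows from $q^0=0$ and $f(u)\ge f^{\inf}$. ∎

### B.3 Proof of Lemma 4.3

Write $\Gamma^k=\max_u\Phi_k(u)$, where $\Phi_k$ includes the term $\mathcal K^k$. Put
$$\omega=108\alpha+\frac{\tau}{2\alpha^2}\le\frac74 .$$
In both parts, $\alpha_k=\alpha(1-p\nu\alpha)$ with $\nu\in[0,1]$. Part 1 has $\nu=0$ and part 2 has $\nu=\frac12+\frac\omega4$.

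*Step 1: fixing the comparison point.* The function $\Phi_{k+1}$ is strongly concave with modulus $\frac{17}2\alpha^2-\tau\ge8\alpha^2$. Let $u$ maximize $\mathbb E_k\Phi_{k+1}$. Both $u$ and $x^+$ are determined by the past, so $\nabla\Phi_{k+1}(u)=\alpha e$. Therefore
$$\Gamma^{k+1}\le\Phi_{k+1}(u)+\tfrac1{16}\|e\|^2 .$$
Since $\Phi_k(u)\le\Gamma^k$, we have $\mathbb E_k\Gamma^{k+1}\le(1-p\alpha)\Gamma^k+pX$, where
$$X:=\frac1p\Big(\mathbb E_k\big[\Phi_{k+1}(u)+\tfrac1{16}\|e\|^2\big]-(1-p\alpha)\Phi_k(u)\Big).$$

*Step 2: expanding $X$.* Let $y=\alpha(x-u)$. Define $c_1,c_2$ by $(1-p\alpha)(1-p\nu\alpha)^j=1-p\alpha c_j$. Then
$$c_1=1+\nu-p\nu\alpha\in[0,2],\qquad c_2\ge1+2\nu-3p\alpha .$$
We use Lemma 4.1, the inequality $f(x)-f(u)\le\langle g,x-u\rangle+\frac\tau2\|x-u\|^2$, and $\mathbb E_kq^+=q+pr$. These give
$$\begin{aligned}X\le{}&-\tfrac18\|g\|^2-\big(10\alpha-\tfrac{175}2\alpha^2-3pL\tau\big)\|v\|^2\\&+\langle g,y\rangle+\tfrac\tau{2\alpha}\|y\|^2+\alpha\mathcal K\\&-\langle r,y\rangle+\alpha\langle q+pr,v\rangle-\alpha c_1\langle q,y\rangle\\&+\tfrac{17}2\alpha\langle v,y\rangle-\tfrac{17}4\alpha c_2\|y\|^2 .\end{aligned}$$
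The first line comes from Lemma 4.1, and the second bounds $\alpha(f(x)-f(u)+\mathcal K)$. The last two lines come from the linear and quadratic terms of $\Phi$.

Now substitute
$$q=v-g,\qquad r=g-10\alpha v,\qquad\mathcal K=\tfrac12\|v\|^2-a\langle g,v\rangle+\tfrac a2\|g\|^2 .$$
The terms containing $g$ are
$$\begin{aligned}-\Big(\frac18-\frac{a\alpha}2\Big)\|g\|^2+\alpha\big\langle g,\;c_1y-(a+1-p)v\big\rangle&\le-\tfrac1{10}\|g\|^2+2\alpha\|g\|(\|v\|+\|y\|)\\&\le20\alpha^2(\|v\|^2+\|y\|^2).\end{aligned}$$
The other terms sum to at most
$$\alpha Q_\nu+\big(\tfrac{175}2\alpha^2+3pL\tau\big)\|v\|^2+p\alpha^2|\langle v,y\rangle|+\Big(\tfrac\tau{2\alpha}+\tfrac{51}4p\alpha^2\Big)\|y\|^2,$$
where
$$Q_\nu=-\tfrac{17}2\|v\|^2+\big(\tfrac{35}2-\nu\big)\langle v,y\rangle-\tfrac{17}4(1+2\nu)\|y\|^2 .$$
Since $p\le\frac1{16}$ and $3pL\le\frac1{2\alpha}$, we conclude that
$$X\le\alpha\Big(Q_\nu+\omega(\|v\|^2+\|y\|^2)\Big). \tag{11}$$

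*Step 3: the two cases.* If $\nu=0$, then (11) and $\omega\le\frac74$ give
$$X\le\alpha\Big(-\tfrac{27}4\|v\|^2+\tfrac{35}2\langle v,y\rangle-\tfrac52\|y\|^2\Big)\le24\alpha\|v\|^2 .$$
If $\nu=\frac12+\zeta$ with $\zeta=\frac\omega4\le\frac12$, then
$$Q_\nu=-\tfrac{17}2\|v-y\|^2-\zeta\Big(\langle v,y\rangle+\tfrac{17}2\|y\|^2\Big)\le-\zeta\Big(17\|v\|^2-33\langle v,y\rangle+\tfrac{51}2\|y\|^2\Big).$$
Because $(17-4)(\frac{51}2-4)\ge(\frac{33}2)^2$, the right side is at most $-4\zeta(\|v\|^2+\|y\|^2)$. So (11) gives $X\le0$. ∎

### B.4 Proof of Lemma 4.4

By induction, for $m\le M$ we have $0<\beta_m\le\frac1{100}$ and
$$\beta_{m+1}=\beta_m\Big(1-p\big(\tfrac12+\zeta_m\big)\beta_m\Big),\qquad\zeta_m=27\beta_m+\frac{\lambda\tau}{8\beta_m^2}\le\frac12 .$$
Thus $\beta_{m+1}\ge0.99\beta_m$ and $1/\beta_{m+1}\ge1/\beta_m+p/2$. The latter gives $pM\le2/\beta_M$, which proves the first claim when $M=N$. If $M<N$, then $0.99\beta_M\le\beta_{M+1}<\sqrt{2\lambda\tau}$, which also proves it.

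Next, $(\beta_{m+1}/\beta_m)^2\ge1-p\beta_m-2p\zeta_m\beta_m$, so
$$1-p\beta_m\le(\beta_{m+1}/\beta_m)^2\,(1+3p\zeta_m\beta_m).$$
Using $p\beta_m^2\le2(\beta_m-\beta_{m+1})$ and $pM\le2/\beta_M$, we get
$$\sum_{m<M}p\zeta_m\beta_m\le54\beta_0+\frac{\lambda\tau}{4\beta_M^2}\le0.54+\frac18<\frac23 .$$
The product is therefore at most $\exp(2)\,(\beta_M/\beta_0)^2$. ∎

## C Proofs for Algorithm 2 (Warm Start)

### C.1 Proof of Lemma 5.1

By induction, $F_s$ is the sum of $f$, $\frac{\mu_s}2\|\cdot\|^2$ and an affine function, and $\nabla F_s(w_s)=g_s$. Since $\mu_s\ge2\tau$, it is a $\frac{\mu_s}2$-strongly convex average of convex $L_s$-smooth functions. Its `SVRG` estimator with reference point $w_s$ is exactly $\hat g_s$.

Condition on the earlier stages and let $\Delta_s'=F_s(w_{s+1})-\min F_s$. By Lemma A.2,
$$\mathbb E\Delta_s'\le\big(\tfrac1{32}+\tfrac1{32}\big)\Delta_s=\tfrac1{16}\Delta_s .$$
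Given $w_{s+1}$, the error $e_s$ is an average of $m_s$ independent centered differences of component gradients at $w_{s+1}$ and $w_s$. Comparing both points with the minimizer of $F_s$ and using Lemma A.2 again gives
$$\mathbb E\|e_s\|^2\le\frac{4L_s}{m_s}\,\mathbb E(\Delta_s+\Delta_s')\le\frac{\mu_s}8\Delta_s .$$
We have $F_{s+1}(w_{s+1})=F_s(w_{s+1})$, and $F_{s+1}\ge F_s-\|e_s\|^2/(2\mu_s)$ everywhere. Hence
$$\mathbb E\Delta_{s+1}\le\mathbb E\Delta_s'+\frac{\mathbb E\|e_s\|^2}{2\mu_s}\le\frac{\Delta_s}8 .$$
By strong convexity,
$$\mathbb E\|w_{s+1}-w_s\|^2\le\frac8{\mu_s}\mathbb E(\Delta_s+\Delta_s')\le\frac{9\Delta_s}{\mu_s}.$$
Take total expectations and use $\Delta_0\le\Delta$ and $\mu_s=2^s\mu_0$. ∎

## D Proofs for the Lower Bounds

Below, $C$ denotes constants that depend only on $\chi$ and $\phi$. With $\rho=(1+\|a\|^2/R^2)^{1/2}$, the Jacobian of $\pi$ is $\pi'(a)=\rho^{-1}I-\rho^{-3}aa^\top/R^2$. Thus
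$$\|\pi\|\le R,\qquad\rho^{-3}I\preceq\pi'\preceq I,\qquad\|\pi''\|\le C/R .$$

### D.1 Proof of Lemma 6.1

Let dots denote derivatives in a direction $\omega=(\omega_{t,j})$. Put $r_t^2=\frac1n\sum_j\|\omega_{t,j}\|^2$ and $r_0=0$. Then
$$|z_{t,j}|\le R,\qquad|\dot z_{t,j}|\le\|\omega_{t,j}\|,\qquad|\ddot z_{t,j}|\le C\|\omega_{t,j}\|^2/R .$$
Write $S_t=z_{t,i}+\frac1n\sum_j\psi(z_{t,j})$. The chain rule and Cauchy–Schwarz give
$$|G_t|\le1,\qquad|\dot G_t|\le Cr_{t-1},\qquad|\ddot G_t|\le Cr_{t-1}^2,$$
$$|S_t|\le CR,\qquad|\dot S_t|\le\|\omega_{t,i}\|+Cr_t,\qquad|\ddot S_t|\le C\|\omega_{t,i}\|^2/R+Cr_t^2 .$$
We have $2r_{t-1}\|\omega_{t,i}\|\le Rr_{t-1}^2+\|\omega_{t,i}\|^2/R$ and $\sum_tr_t^2=\|\omega\|^2/n$. So the second derivative of $\sum_tG_tS_t$ is bounded in absolute value by
$$C_1\Big(\frac1R\sum_t\|\omega_{t,i}\|^2+\frac Rn\|\omega\|^2\Big)$$
for an absolute constant $C_1\ge1$. This fixes $C_1$. The quadratic terms of $h_i$ contribute
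$$\frac{C_1}R\sum_t\|\omega_{t,i}\|^2+\Big(\frac12-\frac{C_1}R\Big)\frac{\|\omega\|^2}n .$$
Combining the two expressions and using $R\ge1$ proves both bounds. ∎

### D.2 Proof of Lemma 6.2

Let $t$ be the first level with $G_{t+1}<1$. Then $G_t=1$ and $\frac1n\sum_j\chi(z_{t,j})<\frac12$. Hence more than $n/2$ indices $j$ have $z_{t,j}<\frac12$.

Fix such a $j$ and write $a=y_{t,j}$, $u=u_{t,j}$ and $z=z_{t,j}$. Since $\chi'\ge0$ and $0\le\phi\le4$, differentiating (7) gives
$$n\nabla_{y_{t,j}}h=\tfrac12a-\kappa\,\pi'(a)u,\qquad\phi'(z)\le\kappa\le C_3,$$
for an absolute constant $C_3$. Take $R_0=2(2C_3+1)$.

If $\|a\|\ge2C_3+1$, this vector has norm at least $\frac12$. Otherwise $\rho^2\le\frac54$, and its inner product with $u$ is at most $\frac12\rho z-0.7\,\phi'(z)$. This is at most $-0.4$ for $-1\le z<\frac12$, and at most $-\frac12$ for $z<-1$. Therefore
$$\|\nabla h\|^2\ge\frac n2\cdot\frac{0.16}{n^2}\ge\frac1{16n}.\qquad∎$$

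### D.3 Proof of Lemma 6.3

Fix the algorithm's random bits and run it against the following simulated oracle. The oracle keeps a set of *revealed* pairs $(t,j)$, initially empty. A level $t\le T+1$ is *open* if $t=1$ or more than $n/4$ pairs of level $t-1$ are revealed. On a call to $h_i$, the oracle reveals $(t,i)$ for every level $t\le T$ that was open before the call. It then answers using the function $\tilde h_i$ obtained by replacing every unrevealed $u_{t,j}$ by $0$.

The answers depend only on revealed vectors. Given the history, the unrevealed vectors are therefore still independent and uniform.

Call the simulation *good* if, at every query point and at the output, $|z_{t,j}|<\frac14$ for all pairs that were unrevealed when that point was chosen. By Chebyshev's inequality, each such condition fails with probability at most $16R^2/m$. There are at most $(nT/4+1)\,nT$ conditions. For large $m$, the simulation is thus good with probability at least $\frac12$.

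In a good simulation, $h_i=\tilde h_i$ near each query point, for three reasons:

- If level $t$ was not open before the call, then $\frac1n\sum_j\chi(z_{t-1,j})\le\frac14$ near the point. So $G_t=0$ there for both functions.
- If level $t$ was open, then $u_{t,i}$ has now been revealed.
- Every other unrevealed vector enters only through $\chi$ or $\psi$, and both are constant on $(-\frac14,\frac14)$.

Hence the real run coincides with the simulated one.

Each call reveals at most one pair per level. So more than $n/4$ calls separate the opening of level $t$ from that of level $t+1$. After at most $nT/4$ calls, level $T+1$ is not open, and goodness at the output gives $G_{T+1}(\hat y)=0$. ∎

### D.4 Proof of Lemma 6.5

On $\mathbb R^n$, let $f_i(x)=\frac L2\|x\|^2-\sqrt{2nL\Delta}\,x_i$. The gap at $0$ is $\Delta$. After at most $n/2$ calls, at least $n/2$ coordinates of the output vanish. Hence $\|\nabla f(\hat x)\|^2\ge L\Delta>\epsilon^2$, which gives the bound $\Omega(n)$.

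Now let $K=\lfloor\frac1{5\epsilon}\sqrt{L\Delta/n}\rfloor$. If $K=0$, the first bound suffices. Otherwise split $x$ into $n$ blocks $x^{(i)}\in\mathbb R^K$ and put $f_i(x)=\varphi(x^{(i)})$, where
$$\varphi(z)=\frac L8\Big(\frac{(z_1-r)^2}K+\sum_{k<K}(z_k-z_{k+1})^2\Big),\qquad r^2=\frac{8K\Delta}L .$$
These functions are convex and $L$-smooth, and the gap at $0$ is $\Delta$. A direct computation gives
$$\sum_{k=1}^K(K+k-1)\,\partial_k\varphi(z)=\frac L4(z_K-r).$$
By Cauchy–Schwarz, $z_K=0$ implies $\|\nabla\varphi(z)\|^2\ge L\Delta/(8K^2)$.

A call to $f_i$ extends the initial segment of coordinates that can be nonzero in block $i$ by at most one. After at most $nK/2$ calls, at least $n/2$ blocks of the output therefore have $z_K=0$. So
$$\|\nabla f(\hat x)\|^2\ge\frac{L\Delta}{16nK^2}>\epsilon^2 ,$$
and $nK/2=\Omega(\sqrt{nL\Delta}/\epsilon)$. ∎
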